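\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\amb}{\mathrm{amb}}

\title{Exact Computational Thresholds for Classification with Abstention\\ under Class-Conditional Error Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalan, Deng and Hamidi showed that a randomized pair of hypotheses from a VC class can keep two class-conditional errors below levels $\alpha_0,\alpha_1$ with vanishing excess abstention. We determine how much of this guarantee survives in polynomial time when empirical risk minimization (ERM) over the class is easy and, as in their model, the output pair must belong to the class. Unless $\mathrm{NP}=\mathrm{RP}$, the smallest excess that can be guaranteed is exactly $\pi_0\alpha_0(1-\alpha_0)+\pi_1\alpha_1(1-\alpha_1)$, where $\pi_0,\pi_1$ are the class priors. We obtain the exact threshold for every value of the optimum. For classes closed under complement we find the optimal approximation ratio, which is $1/(2\alpha)$ for balanced classes and a common level $\alpha$. Decision trees of depth two are a worst case. If the two regions must also cover the data, an efficient learner can be forced to abstain on half of all inputs although the optimum is about $\sqrt\alpha$. The thresholds also hold unconditionally for ERM oracles: a constant number of calls suffices above them, while $\Omega(2^d)$ calls are needed below them in VC dimension $d$.
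\end{abstract}

\section{Introduction}

A classifier that may abstain can keep both of its class-conditional errors small, and its quality is then measured by how rarely it abstains. \citet{lei2014classification} formalized this with two regions, one for each class. Each region must capture most of its class, and the classifier abstains on their overlap, whose probability is called the ambiguity. \citet{kalan2026abstention} recently studied this problem when the regions come from a hypothesis class of VC dimension $d$. They proved that the minimax excess ambiguity from $n$ samples is $\sqrt{d/n}$, up to logarithmic factors.

Their learner searches over pairs of hypotheses. For computation they turn to surrogate losses, with guarantees for convex models and for the surrogate risk only. They leave nonconvex models and the return to the $0$--$1$ ambiguity as open directions. The most favorable setting for these questions is a class over which ordinary weighted ERM is easy. With one error constraint, or more generally with an objective and constraints that are linear in the classifier, this is all that a randomized learner needs. The ambiguity, however, is a product of two classifiers.

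In this work, we show that this product creates an excess ambiguity that no polynomial amount of data or time removes, and we compute it exactly. Suppose for illustration that the classes are balanced, both error levels equal $\alpha$, and the optimal ambiguity is at most $a<1-2\alpha$. The answer is expressed by two functions,
\begin{equation}\label{eq:symmetric}
\Psi(a)=a+\alpha-\frac{\alpha^2}{1-a},
\qquad
\Gamma(a)=\frac{a(1+a)}{2(a+\alpha)}.
\end{equation}
The least ambiguity that can be guaranteed efficiently is $\Psi(a)$ for general classes and $\min\{\Psi(a),\Gamma(a)\}$ for classes closed under complement. For the latter classes it rises to $\Gamma(a)$ if the regions must cover the data, a requirement that \citet{lei2014classification} imposes and \citet{kalan2026abstention} drop. Table~\ref{tab:values} gives values at the level used in their experiments.

We first give learners that reach these thresholds with few ERM calls. We then prove that passing the thresholds is NP-hard, for depth-two decision trees or a subclass of them. Finally, we prove an exponential lower bound on the number of ERM calls that needs no complexity assumption. All lower bounds concern the learners of \citet[Definition~2]{kalan2026abstention}, which output a random pair from the class. Remark~\ref{rem:improper} explains why this restriction is necessary.

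\begin{table}[t]
\centering
\caption{Least ambiguity, in percent, that an efficient proper learner can guarantee when $\pi_0=\pi_1=1/2$ and $\alpha_0=\alpha_1=0.05$.}
\label{tab:values}
\begin{tabular}{lcccccc}
\toprule
Optimal ambiguity & 0 & 0.1 & 0.5 & 1 & 5 & 20\\
\midrule
General classes & 4.75 & 4.85 & 5.25 & 5.75 & 9.74 & 24.69\\
Closed under complement & 0 & 0.98 & 4.57 & 5.75 & 9.74 & 24.69\\
Closed under complement, covering regions & 0 & 0.98 & 4.57 & 8.42 & 26.25 & 48.00\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

The closest work is \citet{kalan2026abstention}, whose lower bound is statistical and vanishes as the sample grows. \citet{deng2026projection} subsequently applied a one-projection method to the nonconvex product surrogate. Their guarantees concern stationarity and do not compare the ambiguity with its optimum.

Several authors avoid the interaction between the two regions by learning them separately. \citet{kalai2012reliable} do so for reliable learning. \citet{gangrade2021selective} do so under a pooled error budget $\varepsilon$, and obtain a weakly improper rule within $2\varepsilon$ of the optimal abstention. They single out their disjointness constraint, which is the covering requirement in our notation, as the main difficulty of selective classification. Our results quantify that difficulty for class-conditional constraints, and show how much of it remains after the constraint is dropped.

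Our learners follow the reduction from constrained classification to weighted ERM of \citet{agarwal2018reductions}, applied to the convex envelope of a product \citep{mccormick1976}. Hardness of proper learning goes back to \citet{pitt1988}. Hardness in spite of efficient ERM is known for derandomizing multi-distribution learners \citep{larsen2024derandomizing}, for multi-group consistency \citep{ardeshir2026group}, and for estimating multicalibration error \citep{okoroafor2026}. \citet{lee2010intractability} prove query lower bounds for nonlinear optimization with a linear oracle. These results concern other objectives. Our bounds hold with two constraints, constant slack and randomized outputs, and they match the upper bounds exactly.

Finally, our reduction places nearly complementary sets on the two ends of each edge of a Label Cover instance. This device comes from the hardness of set cover \citep{lund1994,feige1998}. The aim of finding the threshold for every value of the optimum follows the treatment of Max-Cut by \citet{odonnell2008}.

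\section{Problem Setting}

Let $(X,Y)\sim P$ take values in $\mathcal X\times\{0,1\}$, with priors $\pi_j=P(Y=j)>0$, class-conditional laws $P_j$, and marginal $P_X$. The priors and the levels $\alpha_0,\alpha_1\in(0,1/2)$ are fixed rational numbers known to the learner. The \emph{symmetric case} is $\pi_0=\pi_1=1/2$ and $\alpha_0=\alpha_1=\alpha$.

Let $\cH$ be a class of measurable functions $\mathcal X\to\{0,1\}$ that contains the constant $\one$. It is \emph{closed under complement} if $1-h\in\cH$ for all $h\in\cH$. Define the errors, the ambiguity and the uncovered mass by
\[
R_j(h_j):=\E_{P_j}[1-h_j],\qquad
R_\amb(h_0,h_1):=\E_{P_X}[h_0h_1],\qquad
R_\emptyset(h_0,h_1):=\E_{P_X}[(1-h_0)(1-h_1)].
\]
A pair is \emph{feasible} if $R_j(h_j)\le\alpha_j$ for both $j$. We write $R^*_\amb$ for the least ambiguity of a feasible pair in $\cH^2$, and assume that it is attained.

A \emph{proper learner} uses an i.i.d.\ sample $S^n$, and possibly random bits, to construct a distribution over pairs $(\widetilde h_0,\widetilde h_1)\in\cH^2$. The two members may be correlated, and a single pair is a special case. We write $\overline R_j$, $\overline R_\amb$ and $\overline R_\emptyset$ for the risks averaged over this distribution. An \emph{ERM call} takes points $x_i$ and signed weights $w_i$, and returns a minimizer of $\sum_iw_ih(x_i)$ over $\cH$.

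\section{Computational Thresholds}

We begin by defining the thresholds for general priors and levels. For $t\in[0,1]$, let $q_j(t):=\min\{1/2,\alpha_j/(1-t)\}$, with $q_j(1):=1/2$, and set
\[
\psi_j(t):=t+(1-t)\,q_j(t)\bigl(1-q_j(t)\bigr),
\qquad
F_j(t):=\pi_jt+\pi_{1-j}(1-\alpha_{1-j})\frac{t}{\alpha_j+t}.
\]
The set $\Delta(a):=\{(t_0,t_1)\in[0,1]^2:\pi_0t_0+\pi_1t_1\le a\}$ lists the ways to divide an ambiguity of at most $a$ between the classes. Define
\[
\Psi(a):=\max_{t\in\Delta(a)}\sum_{j=0}^1\pi_j\psi_j(t_j),
\qquad
\Gamma(a):=\max_{t\in\Delta(a)}\min\{F_0(t_0),F_1(t_1)\}.
\]
Put $s:=1-\alpha_0-\alpha_1$. In the symmetric case with $a<s$, these definitions reduce to \eqref{eq:symmetric} by Lemma~\ref{lem:curves}.

\subsection{Oracle-Efficient Learners and Upper Bound}

Let $b:=\min_j\pi_j\alpha_j$. For $f=(f_0,f_1)$ with values in $[0,1]^2$, and for $\omega\in[0,1]^n$ and $\mu\in[0,1]^2$, define
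\begin{align*}
\widehat c_j(f_j)&:=\frac1n\sum_{i:Y_i=j}\bigl(1-f_j(X_i)-\alpha_j\bigr),\\
L(f;\omega,\mu)&:=\frac1n\sum_{i=1}^n\omega_i\bigl(f_0(X_i)+f_1(X_i)-1\bigr)+\frac1b\sum_{j=0}^1\mu_j\widehat c_j(f_j).
\end{align*}
The procedure below runs over a family $\mathcal Z$ of pairs. We use $\mathcal Z=\cH^2$ and, when $\cH$ is closed under complement, also
\[
\mathcal Z=\mathcal D:=\{(h,1-h),\ (h,\one),\ (\one,h):h\in\cH\}.
\]
Since $L$ is affine in $f$, minimizing it takes two ERM calls over $\cH^2$ and three over $\mathcal D$. Given $T\ge1$ and $\epsilon>0$, start from $\omega=0$ and $\mu=0$.
\begin{enumerate}
\item For $m=1,\dots,T$, let $h^m=(h_0^m,h_1^m)$ minimize $L(\cdot\,;\omega,\mu)$ over $\mathcal Z$. Add $(h_0^m(X_i)+h_1^m(X_i)-1)/\sqrt T$ to each $\omega_i$, add $\widehat c_j(h_j^m)/\sqrt T$ to each $\mu_j$, and clip them to $[0,1]$.
\item Set $\bar f_j:=T^{-1}\sum_mh_j^m$ and $\theta_j:=\min\{1,(\widehat c_j(\bar f_j)+\epsilon)_+/b\}$.
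\item To draw a pair, choose uniform indices $I_0,I_1\in[T]$, independent if $\mathcal Z=\cH^2$ and equal if $\mathcal Z=\mathcal D$. Using independent coins, let $\widetilde h_j$ be $\one$ with probability $\theta_j$ and $h_j^{I_j}$ otherwise.
\end{enumerate}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\cH$ have VC dimension at most $d$, where $d\ge1$, and let $\delta\in(0,1)$. For a universal constant $C$, set $\epsilon:=C\sqrt{(d+\log(2/\delta))/n}$ and $\xi:=3(2\epsilon+T^{-1/2})/b$. With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(i)] With $\mathcal Z=\cH^2$, the learner has $\overline R_j\le\alpha_j$ for both $j$, and $\overline R_\amb\le\Psi(R^*_\amb)+\xi$.
\item[(ii)] If $\cH$ is closed under complement, the learner with $\mathcal Z=\mathcal D$ has $\overline R_j\le\alpha_j$ for both $j$, $\overline R_\emptyset=0$, and $\overline R_\amb\le\Gamma(R^*_\amb)+\xi$.
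\item[(iii)] In the setting of (ii), whichever of the two learners has smaller empirical ambiguity satisfies
\[
\overline R_\amb\le\min\{\Psi(R^*_\amb),\Gamma(R^*_\amb)\}+\xi+2\epsilon.
\]
\end{enumerate}
\end{theorem}

Thus $O(d/\gamma^2)$ samples and $O(1/\gamma^2)$ ERM calls suffice to come within $\gamma$ of each threshold.

\subsection{Computational Lower Bound}

We first specify the hypothesis classes. A point of $\mathcal X_N:=[N]^2\times\{0,1\}^N$ has two categorical attributes and $N$ bits.

\begin{definition}[Depth-two trees]
Let $\mathcal T_N$ be the class of decision trees on $\mathcal X_N$ of depth at most two, in which an internal node reads one attribute and has one child for each of its values. Let $\mathcal M_N\subset\mathcal T_N$ consist of the trees whose root reads a categorical attribute, and in which each child of the root outputs either $1$ or the value of one bit.
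\end{definition}

Both classes contain $\one$, and $\mathcal T_N$ is closed under complement. Counting trees shows that their VC dimension is $O(N^2)$. An ERM call takes polynomial time: try every root and optimize each branch separately. Efficient agnostic learning of depth-two trees is due to \citet{auer1995}.

We next specify what is asked of a learner. The requirements are weaker than the guarantees of Theorem~\ref{thm:upper}.

\begin{definition}[Attainable ambiguity]\label{def:attain}
Let $\mathcal P_\cH(a)$ be the set of distributions with priors $\pi_0,\pi_1$ under which some feasible pair in $\cH^2$ has $R_\amb\le a$ and $R_\emptyset=0$. A proper learner \textbf{attains $\tau$ with slack $r$} on $P$ if, with probability at least $2/3$,
\[
\overline R_0\le\alpha_0+r,\qquad\overline R_1\le\alpha_1+r,\qquad\overline R_\amb\le\tau.
\]
For a \textbf{covering} learner, we also require $\overline R_\emptyset\le r$ on this event.
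\end{definition}

A learner for a sequence of classes on $\mathcal X_N$ is polynomial-time if it takes time polynomial in $N$ to read its sample, train, and draw a pair.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider any of the following cases.
\begin{enumerate}
\item[(I)] $\cH_N=\mathcal M_N$, $a\in[0,1]$, and $\tau=\Psi(a)$.
\item[(II)] $\cH_N=\mathcal T_N$, $a\in(0,s)$, $\tau=\Gamma(a)$, and the learner is covering.
\item[(III)] $\cH_N=\mathcal T_N$, $a\in(0,s)$, and $\tau=\min\{\Psi(a),\Gamma(a)\}$. Outside the symmetric case, assume that $a$ is small enough that $\Gamma(a)<\min\{\Psi(0),1-2\alpha_0,1-2\alpha_1\}$.
\end{enumerate}
For every $\gamma>0$ there is a constant $r>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time proper learner attains $\tau-\gamma$ with slack $r$ for all $N$ and all $P\in\mathcal P_{\cH_N}(a)$. In the symmetric case of (I), this holds for every $r$.
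\end{theorem}

Cases (I)--(III) match parts (i)--(iii) of Theorem~\ref{thm:upper}. To state the resulting constants, say that a bound is \emph{efficiently achievable} if, for every $\gamma>0$, a polynomial-time proper learner attains that bound plus $\gamma$, with slack $\gamma$, on every distribution with the given priors.

\begin{corollary}\label{cor:constants}
Assume $\mathrm{NP}\ne\mathrm{RP}$, and consider classes with polynomial VC dimension and polynomial-time evaluation and ERM.
\begin{enumerate}
\item[(a)] The least $c$ for which $R^*_\amb+c$ is efficiently achievable for all such classes is
\[
c=\pi_0\alpha_0(1-\alpha_0)+\pi_1\alpha_1(1-\alpha_1).
\]
\item[(b)] The least $\rho$ for which $\rho R^*_\amb$ is efficiently achievable, either for all such classes closed under complement or for $\mathcal T_N$ alone, is
\begin{equation}\label{eq:rho}
\rho=\left(\sum_{j=0}^1\frac{\pi_j\alpha_j}{\pi_j\alpha_j+\pi_{1-j}(1-\alpha_{1-j})}\right)^{-1}.
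\end{equation}
In the symmetric case, $\rho=1/(2\alpha)$.
\item[(c)] In the symmetric case with $\sqrt\alpha<a<1-2\alpha$, there is $r>0$ such that no polynomial-time covering learner attains $1/2$ with slack $r$ throughout $\mathcal P_{\mathcal T_N}(a)$.
\end{enumerate}
\end{corollary}

The idea of the lower bound is to offer many candidates $A_k$ for the class-$0$ region and many candidates $B_k$ for the class-$1$ region. All candidates of one kind have the same errors. When $A_k$ wrongly excludes a point, its partner $B_k$ includes it, and the two overlap only on a fixed set of mass at most $a$. Candidates with different indices err independently. For $a=0$, they therefore overlap on a fraction $\alpha_j(1-\alpha_j)$ of class $j$, which is the source of $\Psi$. A learner can instead pair a candidate with its complement. When $a>0$ this violates one constraint, and repairing the violation by abstaining at random costs $\Gamma$. We show that every other choice, except a pair of partners, is no better. Finding partners requires solving Label Cover.

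\begin{remark}
Theorem~\ref{thm:lower} limits the two open directions of \citet{kalan2026abstention} taken together. Let the scores be depth-two trees with real leaves. Thresholding them gives members of $\mathcal T_N$. Hence, unless $\mathrm{NP}=\mathrm{RP}$, no choice of surrogate, optimizer and thresholds achieves vanishing constraint violation and excess $0$--$1$ ambiguity over $\mathcal T_N$ in polynomial time.
\end{remark}

\begin{remark}\label{rem:improper}
The lower bounds do not extend to unrestricted outputs. Let $f_j$ be the mean of $\widetilde h_j$ in Theorem~\ref{thm:upper}(i), and let $U$ be uniform on $[0,1]$. The regions $\{f_0\ge U\}$ and $\{f_1>1-U\}$ have the same mean errors as that learner. Their mean ambiguity is $\E(f_0+f_1-1)_+$, which is at most $R^*_\amb+\xi$ by \eqref{eq:relaxation}. These regions are votes of many hypotheses and generally lie outside $\cH$.
\end{remark}

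\section{Oracle Complexity}

The same thresholds govern learners that have unlimited time but can inspect the class only through ERM calls.

\begin{theorem}[Oracle lower bound]\label{thm:oracle}
Take $a$, $\tau$ and the type of learner from any case of Theorem~\ref{thm:lower}, and let $\gamma>0$. There are $c,r>0$ such that, for every $d\ge3$, there are a distribution $P$ on points of $O(d)$ bits and a family of classes, each with an ERM oracle, with the following properties.
\begin{enumerate}
\item[(a)] Each class $\cH$ contains $\one$, has VC dimension at most $d$, and satisfies $P\in\mathcal P_\cH(a)$. In cases (II) and (III), it is closed under complement.
\item[(b)] A proper learner that knows $P$ and the family, accesses $\cH$ only through its oracle, and attains $\tau-\gamma$ with slack $r$ for every class in the family makes at least $c\,2^d-1$ calls in the worst case.
\end{enumerate}
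\end{theorem}

\begin{remark}
Exponential dependence on $d$ is also sufficient. At fixed accuracy, $n=O(d)$ samples estimate all the risks uniformly. By Sauer's lemma, the restrictions of $\cH$ to the sample can be listed with at most $2n(en/d)^d=2^{O(d)}$ calls, by extending them one point at a time. The empirical problem can then be solved by exhaustive search.
\end{remark}

\section{Conclusion}

Efficient ERM does not suffice for proper learning with abstention under two class-conditional constraints. We found the exact ambiguity that it does guarantee, and proved matching NP-hardness and oracle lower bounds. Closure under complement turns the additive loss into a bounded ratio, whereas requiring the regions to cover the data can make the additive loss much larger. For classes closed under complement, without the covering requirement, we determined the ratio for all priors and levels, but the threshold on all of $(0,s)$ only in the symmetric case. Its value for asymmetric parameters and larger $a$ remains open.

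\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2018)]{agarwal2018reductions} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach. A reductions approach to fair classification. \emph{ICML}, 2018.
\bibitem[Ardeshir et al.(2026)]{ardeshir2026group} N.~Ardeshir, S.~Deng, D.~Hsu, and J.~Liu. Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922, 2026.
\bibitem[Arora et al.(1998)]{arora1998} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J.~ACM}, 45(3), 1998.
\bibitem[Auer et al.(1995)]{auer1995} P.~Auer, R.~Holte, and W.~Maass. Theory and applications of agnostic PAC-learning with small decision trees. \emph{ICML}, 1995.
\bibitem[Bartlett and Mendelson(2002)]{bartlett2002} P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3, 2002.
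\bibitem[Deng et al.(2026)]{deng2026projection} Y.~Deng, M.~M.~Kalan, E.~J.~Neugut, and M.~Mahdavi. Constrained nonconvex stochastic optimization with one projection. arXiv:2609.34099, 2026.
\bibitem[Feige(1998)]{feige1998} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J.~ACM}, 45(4), 1998.
\bibitem[Gangrade et al.(2021)]{gangrade2021selective} A.~Gangrade, A.~Kag, and V.~Saligrama. Selective classification via one-sided prediction. \emph{AISTATS}, 2021.
\bibitem[Kalai et al.(2012)]{kalai2012reliable} A.~T.~Kalai, V.~Kanade, and Y.~Mansour. Reliable agnostic learning. \emph{J.~Comput.\ Syst.\ Sci.}, 78(5), 2012.
\bibitem[Kalan et al.(2026)]{kalan2026abstention} M.~M.~Kalan, Y.~Deng, and S.~Hamidi. Classification with abstention under class-conditional error constraints. arXiv:2609.22632, 2026.
\bibitem[Larsen et al.(2024)]{larsen2024derandomizing} K.~G.~Larsen, O.~Montasser, and N.~Zhivotovskiy. Derandomizing multi-distribution learning. arXiv:2409.17567, 2024.
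\bibitem[Lee et al.(2010)]{lee2010intractability} J.~Lee, S.~Onn, and R.~Weismantel. Intractability of approximate multi-dimensional nonlinear optimization on independence systems. arXiv:1001.5056, 2010.
\bibitem[Lei(2014)]{lei2014classification} J.~Lei. Classification with confidence. \emph{Biometrika}, 101(4), 2014.
\bibitem[Lund and Yannakakis(1994)]{lund1994} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{J.~ACM}, 41(5), 1994.
\bibitem[McCormick(1976)]{mccormick1976} G.~P.~McCormick. Computability of global solutions to factorable nonconvex programs: Part I. \emph{Math.\ Programming}, 10, 1976.
\bibitem[O'Donnell and Wu(2008)]{odonnell2008} R.~O'Donnell and Y.~Wu. An optimal SDP algorithm for Max-Cut, and equally optimal long code tests. \emph{STOC}, 2008.
\bibitem[Okoroafor(2026)]{okoroafor2026} P.~Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.
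\bibitem[Pitt and Valiant(1988)]{pitt1988} L.~Pitt and L.~G.~Valiant. Computational limitations on learning from examples. \emph{J.~ACM}, 35(4), 1988.
\bibitem[Raz(1998)]{raz1998} R.~Raz. A parallel repetition theorem. \emph{SIAM J.~Comput.}, 27(3), 1998.
\bibitem[Zinkevich(2003)]{zinkevich2003} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:upper} [Upper bound]}

For $f=(f_0,f_1)$ with values in $[0,1]^2$, let
\[
J(f):=\E_{P_X}(f_0+f_1-1)_+,\qquad c_j(f_j):=\pi_j\bigl(R_j(f_j)-\alpha_j\bigr),
\]
and let $\widehat J$ be the empirical version of $J$. Note that $c_j=\E\,\widehat c_j$, and that $J=R_\amb$ on binary pairs.

\medskip\noindent\textbf{Uniform convergence:}
The Rademacher complexity of $\cH$ is $O(\sqrt{d/n})$. It is unchanged by taking convex hulls, is subadditive, and grows by at most a constant factor under the map $y\mapsto y_+$ \citep{bartlett2002}. Symmetrization and the bounded differences inequality therefore give, with probability at least $1-\delta$,
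\begin{equation}\label{eq:uniform}
|\widehat J(f)-J(f)|\le\epsilon,\qquad|\widehat c_j(f_j)-c_j(f_j)|\le\epsilon
\qquad\text{for all }f\in\operatorname{conv}(\cH)^2,\ j\in\{0,1\}.
\end{equation}
We work on this event.

\medskip\noindent\textbf{Solving the relaxation:}
Let $f^\circ\in\operatorname{conv}(\mathcal Z)$ be feasible, and put
\[
\Phi(f):=\max_{\omega,\mu}L(f;\omega,\mu)=\widehat J(f)+\frac1b\sum_j\bigl(\widehat c_j(f_j)\bigr)_+.
\]
Each $\omega_i$ and $\mu_j$ performs projected gradient ascent on $[0,1]$ with step $T^{-1/2}$ and gradients in $[-1,1]$. Its regret is at most $\sqrt T$ \citep{zinkevich2003}. Write $\omega^m,\mu^m$ for the values used in round $m$. Since $L$ is affine in $f$ and $h^m$ is a minimizer,
\[
\Phi(\bar f)\le\frac1T\sum_mL(h^m;\omega^m,\mu^m)+\frac{1+2/b}{\sqrt T}\le\Phi(f^\circ)+\frac{1+2/b}{\sqrt T}.
\]
By \eqref{eq:uniform}, $\Phi(f^\circ)\le J(f^\circ)+(1+2/b)\epsilon$.

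The mean of $\widetilde h_j$ is $f_j:=(1-\theta_j)\bar f_j+\theta_j$. If $\theta_j=1$, its error is zero. Otherwise $c_j(\bar f_j)\le\theta_jb$, and since $c_j(\one)\le-b$,
\[
c_j(f_j)\le(1-\theta_j)\theta_jb-\theta_jb\le0.
\]
Thus $\overline R_j\le\alpha_j$. Moreover, $J(f)\le J(\bar f)+\theta_0+\theta_1\le\Phi(\bar f)+(1+2/b)\epsilon$. Combining these bounds,
\begin{equation}\label{eq:relaxation}
J(f)\le J(f^\circ)+\xi.
\end{equation}

\medskip\noindent\textbf{Part (i):}
Take $f^\circ$ to be an optimal pair, so that $J(f)\le R^*_\amb+\xi$. The outputs are independent, so $\overline R_\amb=\E_{P_X}[f_0f_1]$. Let $t_j:=\E_{P_j}(f_0+f_1-1)_+$. Apply Lemma~\ref{lem:rounding} with $x=f_j$, $y=f_{1-j}$ and $q=q_j(t_j)$, and integrate under $P_j$:
\[
\E_{P_j}[f_0f_1]\le q^2+(1-q^2)t_j+(1-2q)\alpha_j=\psi_j(t_j).
\]
The equality holds because either $q=1/2$ or $\alpha_j=q(1-t_j)$. Since $(t_0,t_1)\in\Delta(J(f))$, Lemma~\ref{lem:curves}(a) gives $\overline R_\amb\le\Psi(J(f))\le\Psi(R^*_\amb)+\xi$.

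\medskip\noindent\textbf{Part (ii):}
Every output satisfies $\widetilde h_0+\widetilde h_1\ge1$ pointwise. Hence $\overline R_\emptyset=0$ and $\overline R_\amb=\E_{P_X}[f_0+f_1-1]=J(f)$. For the same reason, the mean ambiguity of any mixture over $\mathcal D$ equals $J$ of its mean. By \eqref{eq:relaxation}, it suffices to exhibit a feasible mixture over $\mathcal D$ with ambiguity at most $\Gamma(R^*_\amb)$.

Let $(h_0^*,h_1^*)$ be optimal, and let $t_j:=P_j(h_0^*h_1^*=1)$. Then $P_0(h_1^*=1)\le\alpha_0+t_0$. Let $h$ equal $h_1^*$ with probability $(1-\alpha_1)/P_1(h_1^*=1)$, and $\zero$ otherwise. Independently, choose $(1-h,h)$ with probability $\alpha_0/(\alpha_0+t_0)$, and $(\one,h)$ otherwise. This mixture has class-$1$ error $\alpha_1$, class-$0$ error at most $\alpha_0$, and ambiguity at most
\[
\frac{t_0}{\alpha_0+t_0}\bigl(\pi_0(\alpha_0+t_0)+\pi_1(1-\alpha_1)\bigr)=F_0(t_0).
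\]
Exchanging the classes gives a feasible mixture with ambiguity at most $F_1(t_1)$. As $(t_0,t_1)\in\Delta(R^*_\amb)$, one of the two suffices.

\medskip\noindent\textbf{Part (iii):}
By \eqref{eq:uniform}, the empirical ambiguity of every mixture of pairs is within $\epsilon$ of its population value. The selection therefore loses at most $2\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:lower} [Lower bound]}

A Label Cover instance is a bipartite multigraph $(U,V,E)$ with a map $\varphi_e:[K]\to[K]$ on each edge. A labeling $\ell:U\cup V\to[K]$ satisfies $e=(u,v)$ if $\varphi_e(\ell(u))=\ell(v)$. Let $\operatorname{val}(\ell)$ be the fraction of satisfied edges. We use the following consequence of the PCP theorem and parallel repetition \citep{arora1998,raz1998}.

\begin{proposition}\label{prop:labelcover}
For every $\eta>0$ there is a constant $K$ for which it is NP-hard to distinguish instances that have a labeling of value $1$ from instances in which every labeling has value at most $\eta$.
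\end{proposition}

\noindent\textbf{Choice of parameters:}
Write $G(t):=\sum_j\pi_j\psi_j(t_j)$. In case (I), choose $t\in\Delta(a)$ with $G(t)=\tau$, and set $q_j:=q_j(t_j)$.

In cases (II) and (III), take $t$ from Lemma~\ref{lem:curves}(b), and set $q_j:=\alpha_j/(1-t_j)\in(0,1)$. We claim that
\begin{equation}\label{eq:conditions}
0<t_j<\tau\le F_j(t_j),\qquad t_j<s,
\end{equation}
and that in case (III) also
\begin{equation}\label{eq:conditions3}
q_j<1/2,\qquad\tau\le G(t).
\end{equation}
When $\tau=\Gamma(a)$, \eqref{eq:conditions} is part of Lemma~\ref{lem:curves}(b). In the symmetric case of (III), we have $t_j=a<1-2\alpha$, $G(t)=\Psi(a)>a$ and $F_j(t_j)=\Gamma(a)>a$, which gives both displays. In the remaining case of (III), we have $\tau=\Gamma(a)<\Psi(0)\le G(t)$ and $t_j<\Gamma(a)<1-2\alpha_j$.

We may round $t$ down to a nearby rational point, recompute $q_j$, and lower $\tau$ by an arbitrarily small amount. This preserves $t\in\Delta(a)$, the equality $G(t)=\tau$ in case (I), and the displayed conditions in the other cases. Since $\gamma$ is arbitrary, we assume that $t$ is rational. Let $\bar t:=\pi_0t_0+\pi_1t_1\le a$.

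\medskip\noindent\textbf{Construction of the local distribution:}
Draw $Y$ from the priors. Given $Y=j$, with probability $t_j$ set $W_1=\dots=W_K=\star$. Otherwise, draw pairwise independent $W_1,\dots,W_K\in\{0,1\}$, each equal to $1-j$ with probability $q_j$. Define
\[
A_k:=\one\{W_k\ne1\},\qquad B_k:=\one\{W_k\ne0\}.
\]
The pair $(A_k,B_k)$ has errors $(1-t_j)q_j\le\alpha_j$, ambiguity $\bar t$, and no uncovered mass.

A \emph{test} is one of $\zero,\one,A_k,1-A_k,B_k,1-B_k$. The tests $\one,A_k,B_k$ are \emph{positive}. A pair of tests is \emph{matched} if, for some $k$, one member is $A_k$ or $1-A_k$ and the other is $B_k$ or $1-B_k$. For multipliers $\lambda_0,\lambda_1,\Lambda\ge0$, define
\[
\cL(g_0,g_1):=R_\amb(g_0,g_1)+\sum_j\lambda_j\bigl(R_j(g_j)-\alpha_j\bigr)+\Lambda R_\emptyset(g_0,g_1).
\]
With $D:=1+\lambda_0+\lambda_1$, every pair of binary functions satisfies $\cL\ge\tau-D$.

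\begin{lemma}\label{lem:local}
There are multipliers, independent of $K$, such that $\cL\ge\tau$ for every unmatched pair of positive tests in case (I), and for every unmatched pair of tests in cases (II) and (III). We can take $\Lambda=0$ in cases (I) and (III), and all multipliers zero in the symmetric case of (I).
\end{lemma}

\begin{proof}
Suppose first that $q_j\le1/2$ and that $(g_0,g_1)$ is an unmatched pair of positive tests. Both equal $1$ when $W_1=\star$. Given $Y=j$ and $W_1\ne\star$, they are independent or equal, and each has mean at least $q_j$. Hence
\begin{equation}\label{eq:positive}
P_j(g_0g_1=1)\ge t_j+q_j\bigl(1-t_j-R_j(g_j)\bigr).
\end{equation}
If $(1-t_j)q_j=\alpha_j$, the right side equals $\psi_j(t_j)-q_j(R_j(g_j)-\alpha_j)$. If $q_j=1/2$, then $R_j(g_j)\le(1-t_j)/2$, so the right side is at least $\psi_j(t_j)$.

\smallskip\noindent\emph{Case (I).}
Take $\lambda_j=\pi_jq_j$ if $q_j<1/2$, and $\lambda_j=0$ otherwise. Averaging \eqref{eq:positive} over the classes gives $\cL\ge G(t)=\tau$.

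In the symmetric case we can choose $t_0=t_1$, so that $q_0=q_1=q$. Given $W_1\ne\star$, a pair $A_k,B_l$ with $k\ne l$ overlaps with probability $q(1-q)$. Two tests of the same letter overlap with probability at least $(q^2+(1-q)^2)/2\ge q(1-q)$, and a pair containing $\one$ overlaps with probability at least $1/2$. So zero multipliers suffice.

\smallskip\noindent\emph{Cases (II) and (III): pairs containing $\one$.}
Take $\lambda_j:=\tau/t_j>1$. By symmetry it suffices to treat $(g,\one)$, which has no uncovered mass. With $p_j:=P_j(g=1)$,
\begin{equation}\label{eq:withone}
\cL(g,\one)=\pi_0p_0+\pi_1p_1+\lambda_0(1-p_0-\alpha_0)-\lambda_1\alpha_1.
\end{equation}
For $g=A_k$ we have $(p_0,p_1)=(1-\alpha_0,\alpha_1+t_1)$. By \eqref{eq:conditions},
\[
\cL(A_k,\one)=P_X(A_k=1)-\lambda_1\alpha_1=\frac{(\alpha_1+t_1)F_1(t_1)-\alpha_1\tau}{t_1}\ge\tau.
\]
Likewise $\cL(\one,B_k)=P_X(B_k=1)-\lambda_0\alpha_0\ge\tau$. Since $P_X(A_k=1)+P_X(B_k=1)=1+\bar t$ and $\bar t<\tau$,
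\[
\cL(\one,\one)=\cL(A_k,\one)+\cL(\one,B_k)-\bar t\ge\tau.
\]
Next, $1-B_k=A_k-\one\{W_1=\star\}$, so
\[
\cL(1-B_k,\one)=\cL(A_k,\one)-\bar t+\lambda_0t_0\ge\tau.
\]
The remaining tests $\zero$, $B_k$ and $1-A_k$ have $p_0\le p_1$, because $t_0,t_1<s$. For them, \eqref{eq:withone} gives
\[
\cL(g,\one)\ge\cL(\one,\one)+(\lambda_0-1)(1-p_0)\ge\tau.
\]

\smallskip\noindent\emph{Case (II): other pairs.}
A pair $(g,1-g)$ has neither ambiguity nor uncovered mass, and $\cL(g,1-g)$ is affine in $g$. We have $\cL(A_k,1-A_k)=\lambda_1t_1=\tau$ and $\cL(1-B_k,B_k)=\lambda_0t_0=\tau$. The reversed pairs also have $\cL\ge\tau$, since
\[
\cL(g,1-g)+\cL(1-g,g)=\cL(\zero,\one)+\cL(\one,\zero)\ge2\tau.
\]
Consider any other unmatched pair that does not contain $\one$. Given $Y=j$ and $W_1\ne\star$, its members are independent or equal, and each vanishes with probability at least $\min\{q_j,1-q_j\}$. Thus
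\[
R_\emptyset\ge\kappa:=\sum_j\pi_j(1-t_j)\min\{q_j,1-q_j\}^2>0,
\]
and $\Lambda:=D/\kappa$ gives $\cL\ge\tau$.

\smallskip\noindent\emph{Case (III): other pairs.}
Since $q_j<1/2$, every test other than $\one$ has $R_j\ge(1-t_j)q_j=\alpha_j$. Both constraint terms of $\cL$ are therefore nonnegative. If some $g_j$ is not positive, it also vanishes when $W_1=\star$. Then $R_j(g_j)\ge\alpha_j+t_j$ and $\cL\ge\lambda_jt_j=\tau$. If both tests are positive, \eqref{eq:positive}, $\lambda_j\ge\pi_jq_j$ and \eqref{eq:conditions3} give $\cL\ge G(t)\ge\tau$.
\end{proof}

Set $r:=\gamma/(2(D+\Lambda))$. On any distribution, the success event of a learner that attains $\tau-\gamma$ with slack $r$ implies
\begin{equation}\label{eq:success}
\E\,\cL(\widetilde h_0,\widetilde h_1)\le\tau-\gamma/2,
\end{equation}
where the expectation is over the drawn pair. If all multipliers vanish, this holds for every $r$.

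\medskip\noindent\textbf{Construction of the hard distribution:}
Let $\eta:=\gamma/(8D)$ and $M:=\lceil24D/\gamma\rceil$. Take an instance from Proposition~\ref{prop:labelcover}. Replace each vertex by $M$ copies, and each edge by the $M^2$ edges between the copies of its ends. The best value is unchanged. Indeed, a labeling can be duplicated, and a labeling of the new instance yields one of the same expected value by choosing a random copy of each vertex. In the new instance, one end of a uniform edge equals any given vertex with probability at most $1/M$, even conditionally on the other end.

Let $N:=K(|U|+|V|)$ for the new instance. Name the bits $z_{w,k}$ for $w\in U\cup V$ and $k\in[K]$, and say that $w$ \emph{owns} $z_{w,k}$. To sample from $P$, draw a uniform edge $e=(u,v)$ and, independently, $(Y,W_1,\dots,W_K)$ as above. Set the categorical attributes to $u$ and $v$, and set
\[
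z_{u,k}:=A_{\varphi_e(k)},\qquad z_{v,k}:=B_k,\qquad z_{w,k}:=1\quad\text{for }w\notin\{u,v\}.
\]
If $\ell$ satisfies every edge, consider $h_0:=z_{u,\ell(u)}$ and $h_1:=z_{v,\ell(v)}$. Both lie in $\mathcal M_N$, and on the edge $e$ they equal $(A_{\ell(v)},B_{\ell(v)})$. Hence $P\in\mathcal P_{\cH_N}(a)$.

\medskip\noindent\textbf{Decoding a labeling:}
Fix $h\in\cH_N$. Fixing the edge $e$ turns $h$ into a function $h^e$ of $W_1,\dots,W_K$. We define a set of \emph{exceptional} edges for $h$.

Suppose that the root reads the first categorical attribute. On branch $u$, the tree reads at most one bit, determined by $u$. Call $e=(u,v)$ exceptional if $v$ owns that bit, an event of probability at most $1/M$. On any other edge, either $h^e$ is constant, or the bit is some $z_{u,k}$ and $h^e\in\{A_{\varphi_e(k)},1-A_{\varphi_e(k)}\}$. The second categorical attribute is treated in the same way. There a nonconstant $h^e$ comes from a bit $z_{v,k}$ and lies in $\{B_k,1-B_k\}$.

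Any other tree contains at most three bits in total. Call $e$ exceptional if one of its ends owns one of these bits, an event of probability at most $3/M$. On all other edges $h^e$ is constant. Finally, note that $h^e$ is a positive test whenever $h\in\mathcal M_N$.

Given a pair $(h_0,h_1)$, define a labeling $\ell$ as follows. If the two roots read the two different categorical attributes, set $\ell(w)=k$ whenever the branch for vertex $w$ reads $z_{w,k}$. Set all labels not yet defined to $1$. If $e$ is exceptional for neither tree, then $(h_0^e,h_1^e)$ is a pair of tests, and it is matched only if $\ell$ satisfies $e$. The edge is independent of $Y$, so $\cL(h_0,h_1)$ is the average of $\cL(h_0^e,h_1^e)$ over the edges. Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:decode}
\boxed{\ \cL(h_0,h_1)\ge\tau-D\left(\operatorname{val}(\ell)+\frac6M\right).\ }
\end{equation}

\medskip\noindent\textbf{Reduction from Label Cover:}
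Suppose that a polynomial-time learner as in the theorem exists. Run it on samples from $P$, stopping at its time bound, and draw one pair. Accept if and only if the decoded labeling has value greater than $\eta$. An instance of value at most $\eta$ is never accepted.

For a satisfiable instance, the learner succeeds with probability at least $2/3$. On that event, \eqref{eq:success} and \eqref{eq:decode} give
\[
\E\operatorname{val}(\ell)\ge\frac{\gamma}{2D}-\frac6M\ge2\eta,
\]
so $\operatorname{val}(\ell)>\eta$ with probability at least $\eta$. The instance is thus accepted with probability at least $2\eta/3$, a positive constant. All probabilities defining $P$ are rational, so fair coins simulate the sample with exponentially small error. Repetition and Proposition~\ref{prop:labelcover} yield $\mathrm{NP}=\mathrm{RP}$. \qed

\section{Proof of Corollary~\ref{cor:constants}}

For (a), we have $\Psi(0)=\sum_j\pi_j\alpha_j(1-\alpha_j)$, and $\Psi(a)\le a+\Psi(0)$ by Lemma~\ref{lem:curves}(a). Theorem~\ref{thm:upper}(i) achieves this constant. Theorem~\ref{thm:lower}(I) with $a=0$ excludes every smaller one.

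For (b), Lemma~\ref{lem:curves}(c) and Theorem~\ref{thm:upper}(ii) show that $\rho$ is achievable. If $0\le\rho'<\rho$, then for all sufficiently small $a>0$, case (III) applies with $\tau=\Gamma(a)>\rho'a$. This excludes $\rho'$ for $\mathcal T_N$.

For (c), \eqref{eq:symmetric} gives $\Gamma(a)>1/2$ exactly when $a^2>\alpha$. Apply case (II). \qed

\section{Proof of Theorem~\ref{thm:oracle} [Oracle lower bound]}

\noindent\textbf{Construction of the classes:}
Use the local distribution, the multipliers and the slack from the proof of Theorem~\ref{thm:lower}, with $K:=2^{d-1}-2\ge2^{d-2}$. To obtain short points, let $m$ be a common denominator of $q_0$ and $q_1$, and identify the indices $k$ with distinct vectors in $\{0,1\}^d$. For independent uniform $\nu_0,\dots,\nu_d\in\{0,\dots,m-1\}$, the residues $(\nu_0+\sum_ik_i\nu_i)\bmod m$ are uniform and pairwise independent. Given $Y=j$ and outside the event $W_1=\star$, set $W_k=1-j$ exactly when the $k$th residue is less than $q_jm$. A point consists of $Y$, the indicator of $W_1=\star$, and $\nu$, so it has $O(d)$ bits.

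For $\sigma\in\{0,1\}^K$, let $\cH_\sigma$ consist of $\one$, the $A_k$ with $\sigma_k=0$, and the $B_k$ with $\sigma_k=1$. For $k^*\in[K]$, let $\cH_{\sigma,k^*}:=\cH_\sigma\cup\{A_{k^*},B_{k^*}\}$. In cases (II) and (III), add all complements to both classes. The family consists of the classes $\cH_{\sigma,k^*}$. Each has at most $2K+4=2^d$ members and contains $A_{k^*}$ and $B_{k^*}$. This proves (a).

The oracle sorts all tests by the queried objective, using only the positive tests in case (I) and breaking ties in a fixed order. It returns the first one that belongs to the class.

\medskip\noindent\textbf{A successful learner finds $k^*$:}
Every matched pair in $\cH_{\sigma,k^*}^2$ has index $k^*$. By Lemma~\ref{lem:local}, every other pair has $\cL\ge\tau$, while all pairs have $\cL\ge\tau-D$. By \eqref{eq:success}, the drawn hypothesis $\widetilde h_0$ therefore has index $k^*$ with overall probability at least $\frac23\cdot\frac{\gamma}{2D}=\frac{\gamma}{3D}$.

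\medskip\noindent\textbf{Few calls do not reveal $k^*$:}
Suppose that the learner makes at most $Q$ calls. Draw $\sigma$ and $k^*$ uniformly and independently. Run the learner with the oracle for $\cH_\sigma$, aborting if it attempts more than $Q$ calls. Reveal $\sigma_k$ only when a scan of the sorted list first reaches a test of index $k$. Each newly revealed bit ends that scan with conditional probability $1/2$. Hence at most $2Q$ bits are revealed in expectation.

Let $I$ consist of the revealed indices and the index of the output $\widetilde h_0$, if it has one. Then $I$ is independent of $k^*$, so $\Pr(k^*\in I)\le(2Q+1)/K$. If $k^*\notin I$, the run on $\cH_{\sigma,k^*}$ with the same randomness is identical, and its $\widetilde h_0$ does not have index $k^*$. Therefore
\[
\frac{2Q+1}{K}\ge\frac{\gamma}{3D},
\]
which proves (b) with $c=\gamma/(24D)$. \qed

\section{Auxiliary Results}

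\begin{lemma}\label{lem:rounding}
For all $x,y,q\in[0,1]$,
\[
xy\le q^2+(1-q^2)(x+y-1)_++(1-2q)(1-x).
\]
\end{lemma}

\begin{proof}
Put $e:=1-x$ and $w:=(y-e)_+\in[0,1-e]$, so that $xy\le(1-e)(e+w)$. The right side of the claim minus $(1-e)(e+w)$ equals
\[
(e-q)^2+w(e-q^2).
\]
This is affine in $w$. It equals $(e-q)^2\ge0$ at $w=0$ and $e(1-q)^2\ge0$ at $w=1-e$.
\end{proof}

\begin{lemma}\label{lem:curves}
The thresholds have the following properties.
\begin{enumerate}
\item[(a)] $\Psi$ is nondecreasing, and $\Psi(a+e)\le\Psi(a)+e$ for $a,e\ge0$. If $\alpha_0=\alpha_1$, then $\Psi=\psi_0$ on $[0,1]$, with maximizer $t=(a,a)$.
\item[(b)] For $a\in(0,s)$, there is $t$ with $\pi_0t_0+\pi_1t_1=a$ and $0<t_j<F_j(t_j)=\Gamma(a)<s$ for both $j$. In the symmetric case, $t=(a,a)$.
\item[(c)] With $\rho$ as in \eqref{eq:rho}, $\Gamma(a)\le\rho a$ for all $a\ge0$, and $\Gamma(a)/a\to\rho$ as $a\downarrow0$.
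\end{enumerate}
\end{lemma}

\begin{proof}
We have $\psi_j(t)=t+\alpha_j-\alpha_j^2/(1-t)$ for $t\le1-2\alpha_j$, and $\psi_j(t)=(1+3t)/4$ otherwise. Thus $\psi_j'(t)=1-q_j(t)^2$, and $\psi_j$ is increasing, concave and $1$-Lipschitz. For $e>0$, multiplying a point of $\Delta(a+e)$ by $a/(a+e)$ moves it into $\Delta(a)$ and lowers $\sum_j\pi_j\psi_j(t_j)$ by at most $e$. Monotonicity of $\Psi$ is immediate, and Jensen's inequality gives the last claim of (a).

Each $F_j$ is strictly increasing and strictly concave, with $F_j(0)=0$ and $F_j(s)=s$. So $F_j(t)>t$ on $(0,s)$, and $y\mapsto\sum_j\pi_jF_j^{-1}(y)$ is an increasing bijection of $[0,s]$. Since $\min_jF_j(t_j)\ge y$ exactly when $t_j\ge F_j^{-1}(y)$ for both $j$, the inverse of this bijection is $\Gamma$. Taking $t_j=F_j^{-1}(\Gamma(a))$ proves (b).

The derivative of the bijection at zero is $\sum_j\pi_j/F_j'(0)=1/\rho$, which gives the limit in (c). Finally, for any $a$ and a maximizer $t\in\Delta(a)$, concavity gives $\Gamma(a)\le F_j'(0)t_j$ for both $j$. Hence $\Gamma(a)/\rho\le\sum_j\pi_jt_j\le a$.
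\end{proof}

\end{document}
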